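\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\N}{\mathcal N}
\newcommand{\plog}{\operatorname{polylog}(n)}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A Computational Gap for Multivariate Shuffled Regression and Procrustes Matching by Reduction from Non-Gaussian Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the model $Y=(1+\sigma^2)^{-1/2}(\Pi_*XQ_*+\sigma Z)$, where $X\in\R^{n\times d}$ and $Z\in\R^{n\times m}$ are Gaussian, $\Pi_*$ is a hidden permutation and $Q_*$ is a hidden matrix with orthonormal columns. The case $m=d$ is Procrustes matching. Li proved low-degree lower bounds for this model and asked whether its hardness can be related to non-Gaussian component analysis (NGCA). We give such reductions.

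Let $n,d,m$ be polynomially related and put $s=m/(1+\sigma^2)$. (1) For $s\le c\log n$, ordinary NGCA reduces to the detection problem in polynomial time and in total variation. (2) For $s\le m^{\epsilon}$, subexponential hardness of a block version of NGCA implies that no algorithm running in time $\exp(m^\epsilon)$ matches one percent of the rows, when $n\ge d^7$. (3) For $s\ge13\log d$ and $n\ge d^7$, exhaustive search detects the model and estimates $Q_*$. Under these assumptions, Procrustes matching with $n\gg d$ has an information-computation gap of polynomial width.
\end{abstract}

\section{Introduction}

This paper concerns the average-case complexity of the following model.

\begin{defn}\label{def-model}
Let $m\le d$. Let $X\in\R^{n\times d}$ and $Z\in\R^{n\times m}$ have i.i.d.\ standard normal entries, let $\Pi_*$ be a uniform permutation matrix, and let $Q_*$ be uniform on $\{Q\in\R^{d\times m}:Q^\top Q=\I_m\}$, all independent. We write $\Pb$ for the law of $(X,Y)$, where
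\[
Y=\tfrac1{\sqrt{1+\sigma^2}}(\Pi_*XQ_*+\sigma Z),
\]
and $\Qb$ for the law of two independent standard Gaussian matrices of the same sizes. We put $\rho=(1+\sigma^2)^{-1/2}$ and call $s=\rho^2m$ the signal per row.
\end{defn}

There are three natural tasks: \emph{detection} (testing $\Pb$ against $\Qb$), \emph{estimation} of $Q_*$, and \emph{matching} (recovering $\Pi_*$). Li \cite{Li25} showed that low-degree polynomials fail at detection when $d/m$ is large, or when $m=d$ and $\sigma$ is large. That paper asks whether the hardness can be related to non-Gaussian component analysis (NGCA), and names the obstacle: the permutation makes the samples dependent in all directions. We give two ways past this obstacle.

\begin{thm}[Informal]\label{thm-informal}
Suppose that $n,d,m$ are polynomially related and $n\ge d^7$.
\begin{itemize}
\item[(1)] If $s\le c\log n$, then detection is at least as hard as NGCA with i.i.d.\ samples and one hidden direction.
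\item[(2)] If $s\le m^\epsilon$, then estimation and matching need time $\exp(m^\epsilon)$, provided that NGCA with samples arriving in dependent blocks is subexponentially hard.
\item[(3)] If $s\ge13\log d$, then detection and estimation are possible with unbounded time.
\end{itemize}
\end{thm}

\begin{remark}
The constant $c$ is absolute. So, under ordinary NGCA, for every $K\ge13$ and every large enough polynomial sample size, detection at $s=K\log d$ is possible but intractable. For $m=d$ and $n\ge d^2$, exact matching is possible once $s\ge C\log n$ \cite{NSX26}. Item~(2) says that efficient algorithms need $s>d^\epsilon$ even to match one percent of the rows.
\end{remark}

\begin{remark}
The low-degree bounds of \cite{Li25} predict hardness as soon as $\sigma$ or $d/m$ is polylogarithmic. We do not reach that range: our reductions need $1+\sigma^2\ge m^{1-\epsilon}$. Also, we do not know how to derive the block assumption in Item~(2) from the ordinary one. We give the same low-degree evidence for both (Lemma~\ref{lem-evidence}).
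\end{remark}

\subsection{Discussions}

{\bf Shuffled regression and Procrustes matching.} For one response, statistical limits were studied in \cite{PWC17,LWX24,GWX26}. The least-squares problem is NP-hard in the worst case \cite{PWC17}, and lattice methods solve the noiseless Gaussian case \cite{HSS17}. For Procrustes matching, \cite{WWXY22} found the thresholds in low dimension and \cite{EGMM24} treated correlations near one in high dimension. Niu, Schramm and Xu \cite{NSX26} gave a polynomial-time algorithm when $\rho^2$ exceeds the square root of Otter's constant. They also showed that exact matching is possible when $\rho^2\gtrsim\max\{\log n/d,\sqrt{\log n/n}\}$. The evidence in \cite{Li25,NSX26} for hardness between these levels concerns restricted classes of algorithms. We know of no earlier average-case reduction to this model with $n\gg d$ and large noise.

\medskip\noindent{\bf Non-Gaussian component analysis.} NGCA \cite{BKS+06} asks for a hidden direction along which otherwise Gaussian data are not Gaussian. When the hidden law matches $k$ Gaussian moments, efficient algorithms in dimension $D$ are believed to need $D^{\Omega(k)}$ samples. This is supported by statistical query \cite{DKS17}, low-degree \cite{MW21} and sum-of-squares \cite{DKPP24} lower bounds. For special hidden laws, hardness follows from lattice assumptions \cite{BRST21}. Our hidden laws are variants of the instance for list-decodable mean estimation in \cite{DKS18}.

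\medskip\noindent{\bf Borrowed techniques.} Restoring isotropy after a linear map by adding Gaussian noise is a device from \cite{BB20}, which also uses structured variants of planted problems as assumptions. Lemma~\ref{lem-permanent} refines the permanent method of Han and Niles-Weed \cite{HN24}. Lemma~\ref{lem-shuffle} iterates the second moment for broken samples \cite{BH05,JWX25}. It is in the spirit of Li's bound on a shuffled model by local $\chi^2$-divergences.

\medskip\noindent{\bf Open problems.} It remains to find a reduction that reaches polylogarithmic $\sigma$, and to base Item~(2) on ordinary NGCA or on a lattice assumption.

\subsection{Notations}

``Polynomially related'' means $\log n=\Theta(\log d)=\Theta(\log m)$. A quantity is \emph{negligible} if it is at most $\exp(-m^{\Omega(1)})$, and ``w.h.p.'' means with probability $1-o(1)$. Algorithms use real arithmetic and exact Gaussian samples.

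We write $\gamma$ for the standard Gaussian measure in any dimension. All densities are relative to $\gamma$, and $\|f\|_p$ is the $L^p(\gamma)$ norm. Norms of other random variables are written $\|\cdot\|_{L^p}$. The density of $\N(b,\I)$ is $e_b(x)=e^{\langle b,x\rangle-|b|^2/2}$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors.

The \emph{(Bargmann) transform} of a law $A$ is $\widehat A(\theta)=\E_{u\sim A}e^{\langle\theta,u\rangle-\langle\theta,\theta\rangle/2}$, and $\widehat f$ is the transform of the measure $f\gamma$. Thus $\widehat e_b(\theta)=e^{\langle b,\theta\rangle}$. A law $A$ matches the moments of $\gamma$ up to degree $k$ exactly when $\widehat A(\theta)=1+O(|\theta|^{k+1})$. If $\zeta$ is a standard complex Gaussian vector, then Hermite expansion and hypercontractivity give (see \cite{Jan97})
\begin{equation}\label{eq-fock}
\int fg\,\mathrm d\gamma=\E\big[\widehat f(\zeta)\overline{\widehat g(\zeta)}\big],\qquad \|f\|_4^2\le\E|\widehat f(\sqrt3\zeta)|^2 .
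\end{equation}
In dimension at most $m$, call $\zeta$ \emph{typical} if $|\zeta|^2\le2m$ and $|\langle\zeta,\zeta\rangle|\le m^{3/4}$. This fails with negligible probability.

\section{The NGCA framework}

\begin{defn}
Let $A$ be a law on $\R^R$. A sample of $\mathrm{NGCA}_D(A)$ consists of $R$ vectors $w_1,\dots,w_R\in\R^D$.
\begin{itemize}
\item Under the null hypothesis, all vectors are independent standard Gaussians.
\item Under the planted hypothesis, a direction $v$ is drawn once, uniformly from $\{\pm D^{-1/2}\}^D$. For each sample we draw a fresh $u\sim A$, and then independent vectors $w_j\sim\N(u_jv/\sqrt2,\ \I-vv^\top/2)$.
\end{itemize}
Given $\delta>0$, call $A$ \emph{$k$-admissible} if it matches the moments of $\gamma$ up to degree $k$, $R\le D^\delta$, and $\E_A\exp(|u|^2/D^\delta)\le2$.
\end{defn}

The case $R=1$ is ordinary NGCA with a hypercube direction. Half of the variance along $v$ is Gaussian noise, so lattice attacks such as \cite{ZSWB22} do not apply.

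\begin{conj}\label{conj}
There is $\delta\in(0,1/5)$ such that the following holds for every fixed $k$ and all $k$-admissible laws $A=A_D$, given $D^{\delta k}$ samples of $\mathrm{NGCA}_D(A)$.
\begin{itemize}
\item[(i)] If $R=1$, every polynomial-time test has advantage $o(1)$.
\item[(ii)] For any $R$, every test running in time $\exp(D^\delta)$ has advantage $o(1)$.
\end{itemize}
\end{conj}

We use each part for one specific family of laws. The standard low-degree calculation supports both.

\begin{lemma}\label{lem-evidence}
If $A$ is $k$-admissible and there are $N\le D^{\delta k}$ samples, then the low-degree advantage is $1+o(1)$ at every degree $o(D^{1-4\delta})$.
\end{lemma}
\begin{proof}
Let $\psi_j$ be the sum of the squared normalized Hermite coefficients of $A$ of degree $j$, and put $\Psi(x)=\sum_j\psi_jx^j$. Degree $j$ contributes at most $\E\langle v,v'\rangle^j\cdot[x^j]\Psi(x)^N$ to the squared advantage, where $v'$ is an independent copy of $v$. Jensen's inequality and Mehler's formula give $\Psi(x)\le(1-x^2)^{-R/2}\E e^{x|u|^2}$, so $\Psi(D^{-\delta})\le4$. Since $\psi_1=\dots=\psi_k=0$, we get $\Psi(D^{-2\delta})\le1+4/N$. So degree $j\ge1$ contributes at most $e^4(D^{2\delta}\sqrt{j/D})^j$, and these terms sum to $o(1)$.
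\end{proof}

We can now state the formal version of Theorem~\ref{thm-informal}.

\begin{thm}\label{thm-main}
Let $n,d,m$ be polynomially related.
\begin{itemize}
\item[(1)] There is an absolute constant $c>0$ with the following property. Suppose $s\le c\log n$ and put $D=\lfloor\sqrt m\rfloor$. For every large odd $k$ there are a $k$-admissible law $A$ on $\R$ and a polynomial-time map from $n^2$ samples of $\mathrm{NGCA}_D(A)$ to pairs $(X,Y)$. The map sends the null hypothesis to $\Qb$ and the planted hypothesis to $\Pb$, up to $o(1)$ in total variation. Hence, under Conjecture~\ref{conj}(i), every polynomial-time test has advantage $o(1)$ between $\Pb$ and $\Qb$.
\item[(2)] Under Conjecture~\ref{conj}(ii) there is $\epsilon>0$, depending on $\delta$ and the exponents relating $n,d,m$, such that the following holds for $s\le m^\epsilon$. No test running in time $\exp(m^\epsilon)$ has $\Pb(\mathrm{accept})\ge1/2$ and $\Qb(\mathrm{accept})\le\exp(-m^{1/4})$. If $n\ge d^7$, no algorithm with this running time outputs, with probability $2/3$, a permutation agreeing with $\Pi_*$ on $n/100$ rows. The same holds for outputting $\widehat Q$ with orthonormal columns and $\langle\widehat Q,Q_*\rangle\ge m/100$.
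\item[(3)] If $n\ge d^7$ and $s\ge13\log d$, then there is a test with both errors $o(1)$, and an estimator with $\|\widehat Q-Q_*\|_{\mathrm F}^2=o(m)$ w.h.p.
\end{itemize}
\end{thm}

\section{Proof of Theorem~\ref{thm-main}}

The reductions rest on three steps.
\begin{itemize}
\item A linear map turns the hidden direction into a hidden orthogonal matrix. An outlier of the hidden law becomes a matched pair of rows (Section~\ref{sec-embed}).
\item For $s\le c\log n$, the permutation can be replaced by sampling with replacement. Moment matching erases the low-degree correlations between $X$ and $Y$. We restore them on a few coordinates where the orthogonal matrix is known, and a random rotation hides those coordinates (Section~\ref{sec-one}).
\item For larger $s$ the matching is identifiable, so it must be an actual permutation. We build it from small blocks, and show that shuffling removes most of the dependence inside the blocks (Section~\ref{sec-two}).
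\end{itemize}
Section~\ref{sec-three} proves Item~(3) and deduces the estimation and matching claims of Item~(2).

For the testing claims it suffices to treat $m=d$: we can append $d-m$ Gaussian columns to $X$ and apply a Haar rotation. We can also lower $s$ by adding noise to $Y$. When $m=d$, the rows under $\Pb$ can be written as
\begin{equation}\label{eq-rows}
y_i\sim\gamma\ \text{ i.i.d.},\qquad x_i=\rho Q_*y_{\pi(i)}+\sqrt{1-\rho^2}\,z_i,
\end{equation}
with $\pi$ uniform and $z_i\sim\gamma$ independent. Throughout, $D=\lfloor\sqrt m\rfloor$ and $k$ is a large odd constant.

\subsection{Embedding a hidden direction as a hidden rotation}\label{sec-embed}

Let $y_1,\dots,y_n$ be standard Gaussian vectors of dimension at most $m$, and let $L\le m^{1/8}$. Split the coordinates into $D$ sets of size at most $2m/D$. Let $Q_v$ be the diagonal orthogonal matrix equal to $\operatorname{sign}(v_a)$ on the $a$-th set. Let $M_j$ be the matrix whose $a$-th column is $y_j$ restricted to the $a$-th set, so that $M_jv=Q_vy_j/\sqrt D$.

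The matrix $\sum_{j\in J}M_jM_j^\top$ is block diagonal. The Gaussian operator norm bound and a union bound show that, outside a negligible event,
\begin{equation}\label{eq-event}
\textstyle\sum_{j\in J}M_jM_j^\top\preceq(8m/D)\,\I\qquad\text{for all }J\subset[n]\text{ with }|J|\le L .
\end{equation}
Both reductions give up if \eqref{eq-event} fails. For $16\beta^2m\le1$, the \emph{embedding} of $(w_j)_{j\in J}$ along $(y_j)_{j\in J}$ is
\[
x=\beta\sqrt{2D}\sum_{j\in J}M_jw_j+g,\qquad g\sim\N\Big(0,\ \I-2D\beta^2\sum_{j\in J}M_jM_j^\top\Big).
\]

\begin{lemma}\label{lem-embed}
Condition on the $y_j$. Under the null hypothesis, $x\sim\gamma$. Under the planted hypothesis, given $v$ and the hidden values $u_j$,
\[
x\sim\N\Big(\sum_ju_jb_j,\ \I-\sum_jb_jb_j^\top\Big),\qquad b_j=\beta Q_vy_j .
\]
In particular, if $(u_j)_{j\in J}\sim A$, then $x$ has transform $\widehat A\big((\langle\theta,b_j\rangle)_{j\in J}\big)$.
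\end{lemma}
\begin{proof}
Conditionally, $x$ is Gaussian. Its mean and covariance follow from $\beta\sqrt D\,M_jv=b_j$. Its conditional transform is $\exp\sum_j(u_jt_j-t_j^2/2)$, where $t_j=\langle\theta,b_j\rangle$.
\end{proof}

\subsection{Proof of Item~(1)}\label{sec-one}

Take $s=c\log n$. We divide each $x_i$ by $\sqrt{1-\rho^2}$, so that \eqref{eq-rows} reads $x_i=\tau Q_*y_{\pi(i)}+z_i$, with $\tau=1/\sigma$ and $\tau^2m=(1+o(1))s$. Put
\[
f_*=\frac1n\sum_je_{\tau Q_*y_j},\qquad f_+=\E_Yf_* .
\]
Then $f_+$ is the density of $\N(0,(1+\tau^2)\I)$, which is the law of a row under $\Qb$.

By the Marcinkiewicz--Zygmund inequality, $\E\|f_*-f_+\|_8^8\le n^{-4}e^{Cs}\le n^{-3.5}$ for small $c$. The explicit form of $f_+$ shows that $\|f_+\|_8=1+o(1)$ and that $\gamma(|f_+-1|>m^{-1/4})$ is negligible. Hence, for any $\Lambda\le\plog$, w.h.p.\ both $f=f_*$ and $f=f_+$ satisfy
\begin{equation}\label{eq-flat}
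\|f\|_8\le2,\qquad\gamma\big(|f-1|>\Lambda^{-2}\big)\le n^{-3}.
\end{equation}

\begin{lemma}\label{lem-resample}
W.h.p.\ over $(Y,Q_*)$, the conditional law of $X$ under $\Pb$ is within $o(1)$ in total variation of $n$ i.i.d.\ rows with density $f_*$.
\end{lemma}
\begin{proof}
Write $e_j=e_{\tau Q_*y_j}$ and $K_{ij}=\int(e_i-f_*)(e_j-f_*)/f_*\,\mathrm d\gamma$. This matrix is positive semidefinite with zero row sums. Expanding the square shows that the $\chi^2$-divergence between the two laws is $\operatorname{perm}(\mathbf1\mathbf1^\top+K)/n!-1$.

Split $K=K'+K''$ according to whether $f_*\ge1/2$ or not. Since $\sum_je_j^2\le n^2f_*^2$, the bound \eqref{eq-flat} gives $\operatorname{tr}K''\le n^2\gamma(f_*<1/2)=o(1)$. Next, $K'\preceq2HK^0H$, where $H=\I-\mathbf1\mathbf1^\top/n$ and $K^0_{ij}=e^{\tau^2\langle y_i,y_j\rangle}-1$. W.h.p.\ the diagonal entries of $K^0$ are at most $e^{2s}$, and the others are uniformly $o(1)$. So $\|K\|_{\mathrm F}=o(n)$ and $\max_iK_{ii}=o(n^{1/6})$. Lemma~\ref{lem-permanent} finishes the proof.
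\end{proof}

\noindent{\bf The hidden law.} Let $\mu=\log n$ and $L=\lceil\mu^{2k+1}\rceil$. Put $T(t)=\sum_{j\le k}t^j/j!$ and $\bar T(t)=e^t-T(t)$. Let $A$ have density
\[
1+\frac4L\Big(e_\mu(u)-\sum_{j\le k}\frac{\mu^jH_j(u)}{j!}\Big),\qquad\text{so that}\qquad\widehat A(t)=1+\frac4L\bar T(\mu t).
\]
Here $H_j$ is the monic Hermite polynomial. To see that the density is positive, take a large constant $C_k$. For $|u|\le C_k\mu$ the sum is $O(\mu^{2k})$. For $u>C_k\mu$ the exponential dominates it. For $u<-C_k\mu$ the sum is negative, because $k$ is odd. The formula for $\widehat A$ and the Gaussian tails show that $A$ is $k$-admissible.

\medskip\noindent{\bf The reduction.} Let $m'=\lceil m/s\rceil$ and $p=m'/m$, so that $\tau^2m'=1+o(1)$. Write vectors as $x=(x',x'')$ with $x'\in\R^{m'}$. We embed on the last $m-m'$ coordinates with $\beta=\tau/\mu$, and let $Q_v$ be the identity on the first $m'$.

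Draw $y_1,\dots,y_n\sim\gamma$ and split $[n]$ into $L$ groups of size at most $1.1n/L$. Put
\[
a_j=\tau\langle\theta',y_j'\rangle,\qquad t_j=\tau\langle\theta'',Q_vy_j''\rangle,\qquad\chi=(1-p)/p .
\]
Let $W_j$ be the function with transform $e^{a_j}T(\chi a_j)$, and define
\[
f_\circ=f_++\frac1n\sum_j(W_j-\E W_j).
\]
The function $f_\circ$ does not depend on $v$, and it has a closed form. Indeed, $a_j^ie^{a_j}$ is the transform of $\partial_r^ie_{r\tau y_j'}(x')$ at $r=1$, and $\E e_{r\tau y_j'}$ is the density of $\N(0,(1+r^2\tau^2)\I)$.

Each of the $n$ rows $x$ is generated independently by one of two procedures, chosen by a fair coin.
\begin{itemize}
\item[(a)] Draw $x'\sim\gamma$ and put $\lambda_j=e_{\tau y_j'}(x')$. Independently from each group select at most one index, where $j$ has probability $L\lambda_j/2n$. If these numbers sum to more than one in some group (an \emph{overflow}), select no index at all. Let $x''$ be the embedding of fresh NGCA samples along the selected $y_j''$.
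\item[(b)] By rejection sampling, draw $x$ from the density proportional to $2f_\circ-1$ clipped to $[0,2]$.
\end{itemize}
Finally, apply independent Haar rotations $O_1$ to all $x_i$ and $O_2$ to all $y_j$.

The next lemma describes a row before the rotations. In the planted case let $f_0$ be $f_*$ with $Q_v$ in place of $Q_*$. In the null case let $f_0=f_+$. Define functions $G(y_j)$ by their transforms:
\begin{equation}\label{eq-G}
\widehat{G(y_j)}=\begin{cases}e^{a_j}\big(T(\chi a_j)-T(t_j)\big)&\text{in the planted case},\\ e^{a_j}T(\chi a_j)-1&\text{in the null case}.\end{cases}
\end{equation}

\begin{lemma}\label{lem-row}
Let $g=\frac1n\sum_j(G(y_j)-\E G)$. There is $\Lambda$ with $\log n\le\Lambda\le\plog$ such that, w.h.p.\ over $Y$, a row has density $f_0+h$, where
\begin{equation}\label{eq-good}
\|h-g\|_2\le n^{-0.6},\qquad\|g\|_4^2\le\Lambda/n .
\end{equation}
\end{lemma}
\begin{proof}
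By \eqref{eq-fock},
\begin{equation}\label{eq-Gnorm}
\|G(y_j)\|_4+\|W_j\|_4\le\plog\,(1+\tau|y_j|)^k\exp(C\tau^2|y_j'|^2).
\end{equation}
So $\E\|g\|_4^4$ and $\E\|f_\circ-f_+\|_4^4$ are at most $\plog/n^2$. This gives the second bound in \eqref{eq-good}.

Where $|f_+-1|\le1/4$, clipping changes $2f_\circ-1$ by at most $C|f_\circ-f_+|^2$. The remaining set is negligible. So w.h.p.\ the density of (b) is $2f_\circ-1$, up to an $L^2$ error of $\plog/n$. In the null case (a) has density $1$, which proves the lemma in that case.

Now consider (a) in the planted case. Given $x'$ and no overflow, Lemma~\ref{lem-embed} shows that $x''$ has transform
\[
\prod_{l\le L}(1+Z_l),\qquad Z_l=\frac2n\sum_{j\in\text{group }l}\lambda_j\bar T(t_j).
\]
Let $F$ be this product if there is no overflow, and $1$ otherwise. Evaluate at $\theta''=\zeta$. We claim that
\begin{equation}\label{eq-linear}
\textstyle\E_{Y,x',\zeta}\big|F-1-\sum_lZ_l\big|^2\le n^{-1.4}.
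\end{equation}

Fix a typical $\zeta$ and an $x'$ with $|x'|^2\le1.1m'$. Then $\lambda_j$ and $t_j$ are independent, and
\[
\E\lambda_j\le1.1,\qquad\E\lambda_j^4\le C,\qquad\E|\bar T(t_j)|^4\le\E e^{4|t_j|}\le e^{Cs},
\]
with $C$ absolute. Moreover, for large $k$,
\begin{equation}\label{eq-mean}
|\E\bar T(t_j)|=\Big|\sum_{i>k/2}\frac{(\tau^2\langle\zeta,\zeta\rangle/2)^i}{i!}\Big|\le(2sm^{-1/4})^{k/2}\le\frac1n .
\end{equation}
Hence the $Z_l$ are independent with $\|Z_l\|_{L^4}\le n^{-0.49}$ for small $c$. Expanding the product gives
\[
\textstyle\big\|\prod_l(1+Z_l)-1-\sum_lZ_l\big\|_{L^2}\le L^2n^{-0.98},\qquad\big\|\prod_l(1+Z_l)-1\big\|_{L^4}\le2Ln^{-0.49}.
\]
By Chebyshev's inequality, overflow has probability $O(L^2/n)$. By Cauchy--Schwarz, such pairs $(x',\zeta)$ therefore contribute $o(n^{-1.4})$ to \eqref{eq-linear}.

The other pairs have negligible probability. The fourth moments of $F$ and $\sum_lZ_l$ are at most $e^{\plog}$, because $|F|\le(1+\max_je^{|t_j|})^L$. So their contribution is negligible, and \eqref{eq-linear} follows.

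Let $f_{\rm low}$ have transform $\frac1n\sum_je^{a_j}T(t_j)$. By \eqref{eq-fock}, \eqref{eq-linear} and Markov's inequality, w.h.p.\ the density of (a) is $1+2(f_0-f_{\rm low})$, up to $o(n^{-0.6})$ in $L^2$. Averaging with (b) gives $f_0+f_\circ-f_{\rm low}$. This differs from $f_0+g$ by $f_+-\E f_{\rm low}$, whose transform is $\E e^{a_j}\,\E\bar T(t_j)$. By \eqref{eq-mean}, and discarding atypical $\zeta$ as before, its norm is $O(1/n)$.
\end{proof}

The error $g$ would be visible to someone who knew the rotations. We now show that averaging over them hides it.

\begin{proof}[Proof of Theorem~\ref{thm-main}, Item~(1)]
In the planted case put $Q_*=O_1Q_vO_2^\top$. This matrix is Haar and independent of $O_2$. We condition on it and multiply each output row $x_i$ by $Q_*^\top$. From now on $y_j$ denotes an output row, and these rows are independent of the rotations.

Let $P$ project onto the first $m'$ coordinates. Put $M=O_2(P-p\I)O_2^\top$ in the planted case and $M=O_1PO_2^\top$ in the null case. Given $Y$ and the rotations, the rows are i.i.d.\ with density $f_0+h$, and $f_0$ does not depend on the rotations. In terms of $\xi=\tau\langle\theta,y\rangle$ and $\eta=\tau\langle\theta,My\rangle$, the variables in \eqref{eq-G} are
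\[
a=p\xi+\eta,\quad t=(1-p)\xi-\eta\quad\text{(planted)},\qquad\qquad a=\eta\quad\text{(null)} .
\]
So $G(y)$ has transform $\Phi(\xi,\eta)$ for an entire function $\Phi$. By the choice of $\chi$, we have $\Phi(\xi,0)=0$.

Let $\tilde M,\tilde G,\tilde g,\tilde h$ come from an independent copy of the rotations, with the same $Y$. We first show that $I=n\int g\tilde g\,\mathrm d\gamma$ is small.

Let $\tilde y$ be either $y$ or an independent copy of $y$. Let $u$ be the projection of $My$ onto $V=\operatorname{span}(y,\tilde y,\tilde M\tilde y)$. Given $y$, the law of $My$ is invariant under rotations fixing $y$, we have $|My|\le|y|$, and $\langle y,My\rangle$ has mean zero. Concentration on the sphere gives $|u|\le m^{1/4}$ outside a negligible event.

Compute $\int G(y)\tilde G(\tilde y)\,\mathrm d\gamma$ by \eqref{eq-fock}, averaging first over the component of $\zeta$ orthogonal to $V$. By the mean value property, this replaces $\eta$ by $\eta_0=\tau\langle\zeta,u\rangle$. Since $\Phi(\xi,0)=0$,
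\[
|\Phi(\xi,\eta_0)|\le\plog\,|\eta_0|\,(1+|\xi|+|\eta_0|)^ke^{p|\xi|+|\eta_0|}.
\]
By Cauchy--Schwarz and \eqref{eq-Gnorm}, we get $|\int G(y)\tilde G(\tilde y)\,\mathrm d\gamma|\le\plog\,m^{-1/4}$ outside a negligible event. By \eqref{eq-Gnorm}, the $2\Lambda$-th moment of this integral is at most $e^{\plog}$. So the same bound holds for its $L^\Lambda$ norm.

Now $I$ is an average of $n$ diagonal terms plus $1/n$ times a canonical $U$-statistic in the $y_j$. Lemma~\ref{lem-U}(i), applied given the rotations, yields $\|I\|_{L^\Lambda}\le\plog\,m^{-1/4}$. Hence
\begin{equation}\label{eq-I}
\Pr(|I|>m^{-1/8})\le m^{-\Lambda/10}.
\end{equation}

Let $\Omega=\{|f_0-1|\le\Lambda^{-2}\}$. Put $h_0=h\mathbf1_\Omega$ if \eqref{eq-flat} and \eqref{eq-good} hold, and $h_0=0$ otherwise. Then $f_0+h_0\ge0$. In the first case, which occurs w.h.p., we have $\|h-h_0\|_1\le\|h\|_2\,\gamma(\Omega^c)^{1/2}=o(1/n)$. So replacing $h$ by $h_0$ changes the law of the output by $o(1)$. Also, $\int h_0\,\mathrm d\gamma=o(1/n)$ always.

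If the first case holds for both copies, then $|I|\le\Lambda$ and $n\int h_0\tilde h_0/f_0\,\mathrm d\gamma=I+o(1)$. Otherwise this integral is zero. Expanding the square and using \eqref{eq-I},
\[
\E_Y\int\frac{\big(\E_{O_1,O_2}(f_0+h_0)^{\otimes n}-f_0^{\otimes n}\big)^2}{f_0^{\otimes n}}\,\mathrm d\gamma\le(1+o(1))\,\E e^{\min(|I|,\Lambda)}-1+o(1)=o(1).
\]
So the output is within $o(1)$ in total variation of i.i.d.\ rows with density $f_0$. In the null case this is $\Qb$. In the planted case it is within $o(1)$ of $\Pb$, by Lemma~\ref{lem-resample}. The reduction uses at most $nL\le n^2\le D^{\delta k}$ samples.
\end{proof}

\subsection{Proof of Item~(2): testing}\label{sec-two}

In this subsection put $L=\lfloor D^{\delta/4}\rfloor$, $\mu=L^{1/(10k)}$ and $s=\mu^2/64$. Constants may depend on $k$. We first construct a hidden law on $L\times L$ arrays whose outliers form a permutation.

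\begin{lemma}\label{lem-law}
There is a random pair $(\pi,U)$, with $\pi$ uniform in $\mathfrak S_L$ and $U\in\R^{L\times L}$, whose law is invariant under row and column permutations and has the following properties.
\begin{itemize}
\item[(i)] The law $A$ of $U$ is $k$-admissible.
\item[(ii)] Given $\pi$, the entries $U_{i\pi(i)}$ are i.i.d.\ $\N(\mu,1)$ and independent of the other entries.
\item[(iii)] Given $\pi$, the other entries have joint density $(1+o(1))\prod(1+\varphi(U_{ij}))$, uniformly. Here $\int\varphi\,\mathrm d\gamma=0$ and $\|\varphi\|_\infty=O(L^{-0.6})$.
\end{itemize}
\end{lemma}
\begin{proof}
As in \cite{DKS18}, let $\varphi$ be a polynomial of degree $4k$ on $[-1,1]$, and zero elsewhere, such that
\[
\int\varphi\,\mathrm d\gamma=0,\qquad\int\varphi H_j\,\mathrm d\gamma=-\frac{\mu^j}{L-1}\quad(1\le j\le4k).
\]
This linear system has a fixed invertible matrix, so $\|\varphi\|_\infty=O(\mu^{4k}/L)$.

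Let $A_0$ be the law satisfying (ii) and (iii) without the factor $1+o(1)$. For a cell $e$, let $P_e$ indicate that $e$ lies on $\pi$. For a multi-index $\alpha$ with support $S$ and $1\le|\alpha|\le4k$,
\[
\E_{A_0}\prod_eH_{\alpha_e}(U_e)=\mu^{|\alpha|}\,\E\prod_{e\in S}\frac{P_e-1/L}{1-1/L}.
\]
A set $S'$ lies on $\pi$ with probability $(1+O(1/L))L^{-|S'|}$ if it is a partial matching, and with probability zero otherwise. Expanding the product shows that the last expectation is $O(L^{-|S|})$ in general, and $O(L^{-|S|-1})$ if $S$ is a partial matching. Only $O(L^{2r-1})$ sets of size $r$ are not partial matchings. So the squared Hermite coefficients of degrees $1,\dots,4k$ sum to $O(\mu^{8k}/L)=o(1)$. That is,
\begin{equation}\label{eq-approx}
|\E_{A_0}f-\E_\gamma f|=o(\|f\|_2)\qquad\text{for all polynomials $f$ of degree at most $4k$.}
\end{equation}
By hypercontractivity, it follows that $\|f\|_{L^4(A_0)}\le C\|f\|_2$ when $f$ has degree at most $k$.

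By symmetry, it remains to correct the expectations of the invariant polynomials of degree at most $k$. Let $\phi$ be a vector listing an orthonormal basis of those with $\gamma$-mean zero. It has $O(1)$ entries. Under $A_0$ we have $\E\phi=o(1)$, $\E\phi\phi^\top=\I+o(1)$ and $\E|\phi|^4=O(1)$.

Let $\mathcal F$ be generated by $\pi$ and the entries off $\pi$. Invariance gives $\E_\gamma|\partial_e\phi|^2=O(L^{-2})$ for every cell $e$. The Gaussian Poincar\'e inequality and Cauchy--Schwarz then give
\[
\E\big|\phi-\E[\phi\mid\mathcal F]\big|^2\le\sum_e\E\big[P_e|\partial_e\phi|^2\big]=O(L^{-1/2}).
\]
Clip the entries of $\phi$ at a large constant, take the conditional expectation given $\mathcal F$, and subtract the mean. This gives a bounded, invariant, $\mathcal F$-measurable vector $F$ with $\E F=0$ and $\|F-\phi\|_{L^2}\le1/4$. Thus $\E\phi F^\top$ is within $1/2$ of $\I$ in operator norm.

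Put $b=-(\E\phi F^\top)^{-1}\E\phi=o(1)$ and tilt $A_0$ by $1+\langle b,F\rangle$. The tilted law gives $\phi$ mean zero, and it satisfies (ii) and (iii). Its exponential moment bound holds because $L^2\le D^{\delta/2}$.
\end{proof}

\noindent{\bf The reduction.} Draw $y_1,\dots,y_n\sim\gamma$ and split the rows into blocks of size $L$. For each block take one sample $(w_{ij})_{i,j\le L}$ of $\mathrm{NGCA}_D(A)$. Let $x_i$ be the embedding of $(w_{ij})_j$ along the $y_j$ of that block, with $\beta=1/(4\sqrt m)$. Note that $\mu\beta=2\rho$. For the fewer than $L$ leftover rows, let $x_i$ be independent standard Gaussians.

Under the null hypothesis the output has law $\Qb$, up to the failure of \eqref{eq-event}. In the planted case, for the analysis only, multiply the $x_i$ by $Q_v$ and reorder them so that $\pi$ is the identity. By Lemmas~\ref{lem-embed} and~\ref{lem-law}(ii), given the $y_j$ and the off-diagonal entries of $U$, the rows of a block are independent with
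\begin{equation}\label{eq-block}
x_i=2\rho y_i+z_i,\qquad z_i\sim\N\Big(\beta\sum_{j\ne i}U_{ij}y_j,\ \I-\beta^2\sum_{j\ne i}y_jy_j^\top\Big).
\end{equation}
Let $\mathcal E$ be the event $\beta^2\sum_jy_jy_j^\top\preceq\I/4$, which fails with probability $e^{-\Omega(m)}$. We analyze the block law given by \eqref{eq-block} on $\mathcal E$, and by independent $z_i\sim\gamma$ off $\mathcal E$. Independent blocks with this law are within $o(1)$ of the actual ones in total variation. Let $\nu$ be the law of a pair of standard Gaussian vectors with cross-covariance $2\rho\I$.

\begin{lemma}\label{lem-block}
The pairs $\xi_i=(x_i,y_i)$ of a block are exchangeable, and:
\begin{itemize}
\item[(i)] the law of $\xi_1$ is within $o(1/n)$ of $\nu$ in total variation;
\item[(ii)] the $\chi^2$-information between $\xi_1$ and $(\xi_2,\dots,\xi_L)$ is $o(1)$. Here $\chi^2$-information is the $\chi^2$-divergence of the joint law from the product of its two marginals.
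\end{itemize}
\end{lemma}
\begin{proof}
Exchangeability follows from the invariance in Lemma~\ref{lem-law}.

(i) Let $B$ be the transform of $(U_{1j})_{j\ne1}$. Its law has density at most $e^L$, so $|B(t)|\le e^{L+|t|^2/2}$. Given $y_1$, the transform of $z_1$ at $\zeta$ is
\[
\E[B(t)\mathbf1_{\mathcal E}+\mathbf1_{\mathcal E^c}\mid y_1],\qquad t_j=\beta\langle\zeta,y_j\rangle .
\]
We compare it with the transform $e^{-\mu^2w/2}$ of $\N(0,(1-4\rho^2)\I)$, where $w=\beta^2\langle\zeta,\zeta\rangle$.

Both have fourth moments $e^{O(L)}$, so atypical $\zeta$ contribute negligibly to their $L^2$ distance. For typical $\zeta$ we have $\E|B(t)|^2\le e^{O(L)}$. So replacing the first transform by $\E B(t)$ also has a negligible effect, on average over $y_1$.

Let $u$ be a full row of $U$. Gaussian integration for real $\zeta$, followed by analytic continuation, gives
\[
e^{\mu^2w/2}\,\E B(t)=\Theta(w):=(1+w)^{-L/2}\,\E\exp\Big(\frac{w|u|^2}{2(1+w)}\Big).
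\]
The function $\Theta$ is analytic and $O(1)$ on $|w|\le1/L$. It would equal $1$ if $u$ were standard Gaussian. So moment matching implies that $\Theta-1$ vanishes to order at least $k/2$ at zero. For typical $\zeta$ we have $|w|\le m^{-1/4}$, and the Schwarz lemma gives $|\Theta(w)-1|\le C(Lm^{-1/4})^{k/2}$. This is $o(1/n)$ for large $k$. Now (i) follows from \eqref{eq-fock}.

(ii) Define a reference law as follows. The vectors $y_1,z_1$ are independent standard Gaussians. Independently, the other $L-1$ pairs follow the block construction among themselves, with i.i.d.\ off-diagonal entries of density $1+\varphi$. Let $\ell$ be the likelihood ratio of the block law to this reference law.

On $\mathcal E$, given the $y_j$, both laws arise from the same channel \eqref{eq-block}. For the reference law, the input $U$ has standard Gaussian entries in its first row and column. The likelihood ratio of the two inputs is $1+o(1)$ times a product of $2(L-1)$ independent factors $1+\varphi$. Off $\mathcal E$ we have $\ell^{\pm1}\le e^{O(L^2)}$. So for $r\in\{4,-2\}$, data processing gives
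\[
\E_{\rm ref}\,\ell^r\le(1+o(1))(1+C\|\varphi\|_\infty^2)^{2L}+e^{O(L^2)-\Omega(m)}=1+o(1).
\]
Let $\ell_1$ and $\ell_2$ be the likelihood ratios of the two marginals. They are independent under the reference law. One plus the $\chi^2$-information equals $\E_{\rm ref}[\ell^2/(\ell_1\ell_2)]$. By Cauchy--Schwarz and Jensen, this is at most $(\E_{\rm ref}\ell^4)^{1/2}\,\E_{\rm ref}\ell^{-2}=1+o(1)$.
\end{proof}

The next bound does not depend on the number of blocks.

\begin{lemma}\label{lem-shuffle}
Suppose that $\xi_1,\dots,\xi_L$ all have law $\nu$, and that each has $\chi^2$-information at most $1/2$ with the others. Take $N$ independent copies of this tuple and list all $NL$ entries in a uniformly random order. Then the Kullback--Leibler divergence of the list from $\nu^{\otimes NL}$ is at most $L\log2$.
\end{lemma}
\begin{proof}
Let $S_l$ list the $N$ copies of $\xi_l$ in a random order. By data processing and the chain rule, the divergence is at most $\sum_lI(S_l;\mathcal T_l)$, where $\mathcal T_l$ lists the $N$ tuples $(\xi_1,\dots,\xi_{l-1})$.

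Let $1,\lambda_1,\lambda_2,\dots$ be the singular values of the conditional expectation operator between $\xi_l$ and its predecessors. By assumption, $\sum_i\lambda_i^2\le1/2$. The second moment of the likelihood ratio of $(S_l,\mathcal T_l)$ against independence is
\[
\E_{\pi\in\mathfrak S_N}\prod_{\text{cycles $O$ of $\pi$}}\Big(1+\sum_i\lambda_i^{2|O|}\Big)=[z^N]\,\frac1{1-z}\prod_i\frac1{1-\lambda_i^2z}\le\prod_i\frac1{1-\lambda_i^2}\le2,
\]
by the cycle index formula. So each mutual information is at most $\log2$.
\end{proof}

\begin{proof}[Proof of the testing claim in Item~(2)]
Take $\epsilon$ small enough that $m^\epsilon\le\mu^2/64$, and suppose that a test as in Item~(2) exists. Run the reduction once. Then repeat the following $\lceil e^{2L^2}\rceil$ times. Add fresh standard Gaussian noise to both matrices and divide by $\sqrt2$. Rotate and shuffle each matrix independently at random, and run the test. Declare ``planted'' if some run accepts.

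Under the null hypothesis this happens with probability at most $\lceil e^{2L^2}\rceil e^{-m^{1/4}}=o(1)$.

For the planted case, let $\psi(X,Y)$ be the acceptance probability of one run. It is invariant under rotating or shuffling either matrix. So we may evaluate it on the aligned pairs $\xi_i$, listed in a random order.

By Lemma~\ref{lem-block}(i), some Markov kernel maps $\xi_i$ to law exactly $\nu$ and changes it with probability $o(1/n)$. Apply this kernel independently to each pair. Doing so does not increase $\chi^2$-information, so Lemma~\ref{lem-shuffle} applies. Each leftover row adds $O(s)$ to the divergence. Hence the list is within $o(1)$ in total variation of a law $\mathsf P$ with
\[
\mathrm{KL}(\mathsf P\,\|\,\nu^{\otimes n})=O(Ls)=o(L^2).
\]

Under $\nu^{\otimes n}$ the input of the test has law $\Pb$, so $\psi$ has mean at least $1/2$. Let $F$ be the standard normal distribution function. Since $\psi$ is a Gaussian smoothing of a $[0,1]$-valued function, $F^{-1}\circ\psi$ is $1$-Lipschitz. This is a consequence of the Neyman--Pearson lemma; see \cite{SLR+19}. Gaussian concentration therefore gives $\nu^{\otimes n}(\psi<e^{-L^2})\le e^{-\Omega(L^2)}$, and so
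\[
\mathsf P(\psi<e^{-L^2})\le\frac{\mathrm{KL}(\mathsf P\,\|\,\nu^{\otimes n})+\log2}{\Omega(L^2)}=o(1).
\]
Thus some run accepts w.h.p. We have solved $\mathrm{NGCA}_D(A)$ with at most $n\le D^{\delta k}$ samples in time $e^{O(L^2)}\le\exp(D^\delta)$. This contradicts Conjecture~\ref{conj}(ii).
\end{proof}

\subsection{Proof of Item~(3) and the rest of Item~(2)}\label{sec-three}

Here $m\le d$ is general and $n\ge d^7$. Round each $d\times m$ matrix with orthonormal columns entrywise to multiples of $d^{-3}$, and let $\mathcal W$ be the set of results. Then $\log|\mathcal W|=O(d^2\log d)$. For $W\in\mathcal W$ and a fixed $\vartheta\in(0,1)$, put
\[
S(W)=\frac1n\sum_{i,j}\omega\Big(\frac{\langle x_i,Wy_j\rangle}{|Wy_j|}\Big),\qquad\omega(u)=\operatorname{sign}(u)\mathbf1_{\{|u|\ge\vartheta\sqrt s\}} .
\]

\begin{lemma}\label{lem-scan}
Suppose $\vartheta^2s\ge12\log d$ and fix $\eta>0$. With probability at least $1-e^{-d}$, the following holds for all $W\in\mathcal W$. Under $\Qb$, $S(W)=o(1)$. Under $\Pb$, $S(W)=1-o(1)$ if $\langle W,Q_*\rangle\ge(\vartheta+\eta)m$, and $S(W)\le o(1)$ if $\langle W,Q_*\rangle\le(\vartheta-\eta)m$.
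\end{lemma}
\begin{proof}
Condition on $Q_*$ and take $\Pi_*$ to be the identity, so that the pairs $(x_i,y_i)$ are i.i.d. Since $\omega$ is odd, the terms with $i\ne j$ form a canonical $U$-statistic. Its kernel has $L^2$ norm at most $e^{-\vartheta^2s/4}\le d^{-3}$. Lemma~\ref{lem-U}(ii) with $t=1/\log d$, and a union bound, show that these terms contribute $o(1)$ for all $W$.

By Hoeffding's inequality, the diagonal terms contribute their mean plus $o(1)$ for all $W$. This mean is zero under $\Qb$. Under $\Pb$ the argument of $\omega$ equals $\sqrt s\,\langle W,Q_*\rangle/m+O(1)$ in probability, uniformly in $W$. The claim follows because $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Item~(3)]
For any $\vartheta\in(0.97,1)$, the test $\max_WS(W)\ge1/2$ has errors $o(1)$. A maximizer $W$ satisfies $\langle W,Q_*\rangle\ge(\vartheta-o(1))m$ w.h.p. Letting $\vartheta\to1$ slowly gives the estimator.
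\end{proof}

\begin{proof}[Proof of the estimation and matching claims in Item~(2)]
We may assume $s=m^\epsilon$, since noise can be added before calling the algorithm. We turn either kind of algorithm into a test that has already been ruled out, after decreasing $\epsilon$ slightly.

Given $\widehat Q$, round it to $W\in\mathcal W$ and accept if $S(W)\ge1/2$, with $\vartheta=1/200$. By Lemma~\ref{lem-scan}, this test has power at least $2/3-o(1)$ and type-I error at most $e^{-d}$.

Given $\widehat\Pi$, accept if the nuclear norm of $(\widehat\Pi X)^\top Y$ exceeds $5n\sqrt{m\log n}$. Under $\Qb$ we have $\|Y\|_{\rm op}\le2\sqrt n$ except with probability $e^{-\Omega(n)}$. For such $Y$ and a fixed permutation, the nuclear norm is at most $2\sqrt{mn}$ times a $\chi$ variable with $dm$ degrees of freedom. That variable exceeds $\sqrt{dm}+2\sqrt{n\log n}$ with probability at most $n^{-2n}$. A union bound over permutations gives type-I error $e^{-\Omega(n)}$.

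Under $\Pb$, w.h.p.\ every true pair has $\langle x,Q_*y\rangle\ge\sqrt{sm}/2$, and every false pair has $|\langle x,Q_*y\rangle|\le C\sqrt{m\log n}$. The nuclear norm is at least the inner product with $Q_*$. So if $n/100$ pairs are correct, it is at least $n\sqrt{sm}/200-Cn\sqrt{m\log n}$, and the test accepts.
\end{proof}

\appendix
\section{Preliminary results}

\subsection{Preliminary results on $U$-statistics}

Let $\xi_1,\dots,\xi_n$ be i.i.d. A kernel $H$ is \emph{canonical} if it has mean zero in each argument when the other is fixed.

\begin{lemma}\label{lem-U}
Let $H$ be canonical and put $V=\frac1n\sum_{i\ne j}H(\xi_i,\xi_j)$. There is an absolute constant $C$ such that:
\begin{itemize}
\item[(i)] $\|V\|_{L^r}\le Cr\|H\|_{L^r}$ for all $r\ge2$;
\item[(ii)] if $|H|\le1$ and $0<t\le1$, then $\Pr(|V|>t)\le C\exp\big(-\min\{t/\|H\|_{L^2},(t^2n)^{1/3}\}/C\big)$.
\end{itemize}
\end{lemma}

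Part (i) follows from decoupling \cite[Theorem~3.1.1]{dlPG99} and two uses of the Marcinkiewicz--Zygmund inequality. Part (ii) is the Bernstein inequality of Arcones and Gin\'e \cite[Proposition~2.3]{AG93}, applied to the symmetrized kernel.

\subsection{A preliminary result on permanents}

\begin{lemma}\label{lem-permanent}
Let $K\succeq0$ be a real $n\times n$ matrix with $K\mathbf1=0$, $\|K\|_{\mathrm F}=o(n)$ and $\kappa:=\max_iK_{ii}=o(n^{1/6})$. Then $\operatorname{perm}(\mathbf1\mathbf1^\top+K)=(1+o(1))\,n!$.
\end{lemma}
\begin{proof}
Let $\xi$ be a circular complex Gaussian vector with covariance $K$, so that $\sum_i\xi_i=0$. Let $\zeta_0$ be an independent standard complex Gaussian. Let $\mathsf e_j$ be the $j$-th elementary symmetric polynomial of $\xi$. Wick's formula gives
\[
\frac{\operatorname{perm}(\mathbf1\mathbf1^\top+K)}{n!}=\frac1{n!}\E\prod_i|\zeta_0+\xi_i|^2=1+\sum_{j\ge1}\frac{(n-j)!}{n!}\E|\mathsf e_j|^2 .
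\]
For all complex $z$ we have $\log|1+z|\le\operatorname{Re}z+|z|^2/2$ and $\log|1+z|\le\operatorname{Re}(z-z^2/2)+C|z|^3$. Apply Cauchy's estimate to $\prod_i(1+t\xi_i)$ with each of these bounds, and use $\sum_i\xi_i=0$. This gives $|\mathsf e_j|^2\le(Cr)^j$ on taking $|t|=r^{-1/2}$, for either of the choices
\[
r=\frac{|\xi|^2}j\qquad\text{and}\qquad r=\frac{|\sum_i\xi_i^2|}j+\Big(\sum_i|\xi_i|^3\Big)^{2/3}.
\]
By standard Gaussian moment bounds, these have $L^j$ norms at most $C(n\kappa/j+\|K\|_{\mathrm F})$ and $C(\|K\|_{\mathrm F}+jn^{2/3}\kappa)$ respectively. The smaller of the two is at most $C(\|K\|_{\mathrm F}+n^{5/6}\kappa)=o(n)$. Since $(n-j)!/n!\le(e/n)^j$, the $j$-th term of the sum is at most $o(1)^j$, uniformly in $j$.
\end{proof}

\end{document}
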